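\documentclass[onecolumn,journal,draftclsnofoot,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The End-to-End Value of Topology Information for Relay Selection in Dense Sleep-Wake Cycling Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single alarm packet must travel a distance $d$ through a planar Poisson network of density $\lambda$. The nodes have unit range and wake up periodically with independent uniform phases, and transmissions are instantaneous. The aim is to minimize the mean end-to-end delay while keeping the mean hop count at most $d/\gamma$. Naveen and Kumar proposed, as a heuristic, to forward at every hop to the first relay whose progress exceeds a threshold. We determine how far this heuristic is from the end-to-end optimum, for fixed $\gamma\in(4/(3\pi),1)$, large $\lambda$, and $d$ between a constant and $\exp(\lambda^{c_0})$, where $c_0>0$ is absolute. Among all policies that start with no knowledge of the node locations, a threshold rule is optimal up to a relative error $O(\log d/d)$. Knowing the location of every node lowers the delay by at most a further fraction $O(1/\lambda)$. For $d\ge\lambda^3$ we find this fraction exactly: it is $(\kappa/g+o(1))/\lambda$, where $\kappa$ and $g$ are explicit positive integrals. The lower bounds allow unlimited memory, backward hops, and keeping any number of relays awake. In contrast, knowing the wake-up phases as well as the locations saves a fraction of the delay that does not vanish as $\lambda$ grows.
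\end{abstract}

\section{Introduction}
Consider a wireless sensor network that reports rare events to a sink, and whose nodes save energy by sleeping on unsynchronized periodic schedules. A node holding a packet can pass it on only when a neighbor wakes up. Accepting an early neighbor keeps the wait short. Holding out for one that is closer to the sink keeps the number of transmissions small. The designer therefore wants the least mean end-to-end delay for a given mean number of hops.

There are two established approaches. The first runs a \emph{configuration phase}, in which a dynamic program is solved over the actual topology and each node learns which neighbors to accept \cite{kls,klss}. The second dispenses with configuration and solves a stopping problem at each hop. Naveen and Kumar \cite{nk} studied this local problem when even the number of relays is unknown, and arrived at a simple rule: forward to the first relay whose progress exceeds a threshold. They applied the rule at every hop as a heuristic for the end-to-end problem. In their simulations it was only slightly slower than the configured policy of \cite{kls}.

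This raises two questions. Does the local rule solve the end-to-end problem among policies that have no configuration phase? And how much can a configuration phase gain? One-hop analysis cannot answer the second question, because a configured policy can steer the packet towards well-populated regions many hops away. At density $\lambda$ the number of useful relays varies from place to place by a fraction of order $\lambda^{-1/2}$, so one might expect a gain of that order.

We answer both questions for dense Poisson networks. The local rule is optimal among unconfigured policies, up to end effects. On long routes, the gain from knowing the entire topology is of order $1/\lambda$, and we compute its constant.

\subsection{Related Work}
\noindent\emph{\textbf{Local relay selection:}}
Zorzi and Rao \cite{geraf} analyzed the hop count of geographical forwarding with sleeping nodes. A progress threshold is used in the CMAC protocol \cite{cmac}. Naveen and Kumar derived threshold rules from one-hop models with a known \cite{nk10} or unknown \cite{nk} number of relays, and later added channel probing \cite{nk15}. Their optimality results concern one hop, and their end-to-end evidence comes from simulation. The end-to-end objective and the threshold policy studied here are taken from \cite{nk}.\\

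\noindent\emph{\textbf{Anycast on a known topology:}}
Kim, Lin, Shroff and Sinha \cite{klss} computed delay-optimal forwarding for Poisson wake-ups, and Kim, Lin and Shroff \cite{kls} did so for periodic wake-ups. The ORW protocol \cite{orw} rests on a related recursion. These works give algorithms for a given network. We evaluate the optimum on a random network. We know of no earlier end-to-end lower bound in this model that matches a local rule even to first order.\\

\noindent\emph{\textbf{Navigation on random point sets:}}
Bordenave \cite{bord} and Bonichon and Marckert \cite{bm} proved limit theorems for prescribed local navigation rules on a Poisson process. Subramanian and Shakkottai \cite{ss} showed that geographical routing with limited information has the same order of delay as straight-line routing. Our problem requires a bound over all adaptive policies that is accurate to second order.\\

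\noindent\emph{\textbf{Methods:}}
We solve a Bellman equation approximately by adding a \emph{corrector} to a linear function, an idea from the homogenization of Hamilton--Jacobi equations \cite{lpv}. Our constant comes from a term that is quadratic in the increments of the corrector. This is the mechanism by which noise raises the speed of an interface in the Kardar--Parisi--Zhang equation \cite{kpz}. No theorem from either subject is used.

\subsection{Our Contributions}
The following hold for a fixed hop budget per unit distance, large $\lambda$, and source-sink distance $d$ between a constant and $\exp(\lambda^{c_0})$.
\begin{itemize}
\item We prove a lower bound for every policy that starts without knowledge of the node locations. The threshold rule meets it up to a relative error $O(\log d/d)$ (Section~\ref{sec:unknown}).
\item We prove a lower bound for every policy that knows all the locations. It lies below the first bound by a fraction $(\kappa/g+o(1))/\lambda+O(1/d)$ (Section~\ref{sec:converse}).
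\item For $d\ge\lambda^3$ we construct a policy that attains the second bound up to $o(1/\lambda)$ (Section~\ref{sec:achieve}). This determines the value of a configuration phase to leading order.
\item We show that also knowing the wake-up phases saves a constant fraction of the delay (Section~\ref{sec:clocks}).
\end{itemize}
The first three results are collected in Theorem~\ref{thm:main}. Two lemmas are proved in the appendices.

\section{System Model}
The communication radius and the sleep-wake period are both $1$. The relays are the points of a Poisson process $\Phi$ of intensity $\lambda$ on $\mathbb{R}^2$. The source is an extra node at the origin, the sink is at $(d,0)$, and $\rho(x)$ is the distance from $x=(x_1,x_2)$ to the sink. We call $y$ a \emph{neighbor} of $x$, and write $y\sim x$, if $y\in\Phi$ and $|y-x|\le1$. Its \emph{progress} is $\rho(x)-\rho(y)$. Relay $y$ wakes up at the times $T_y,T_y+1,\ldots$, where the phases $T_y$ are independent and uniform on $[0,1)$.

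There is one copy of the packet. The node that has it at time $t$ is the \emph{holder} $X_t$, with $X_0=0$. A neighbor of the holder is \emph{heard} when it wakes up, and it then reveals its location. At any time the holder may pass the packet, instantaneously, to a node within distance $1$ that has been heard by it or by an earlier holder. The source counts as heard. Thus relays can be kept awake at no cost. This only strengthens our lower bounds, since the policies we construct forward to a relay at the instant it wakes up.

The packet must stay in $\Lambda=\{x:\rho(x)\le2d\}$. The process ends when $\rho(X_t)\le1$, in which case the packet is \emph{delivered}, or when the holder drops it. Dropping has to be allowed because the source may be isolated. Let $D$ be the time at which the process ends, $H_t$ the number of hops up to time $t$, and $H=H_D$.

For a threshold $\alpha\in(0,1)$ put $\beta=\sqrt{1-\alpha^2}$ and
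\begin{gather*}
A=\{z:|z|\le1,\ z_1>\alpha\},\qquad \Gamma=\{\alpha\}\times[-\beta,\beta],\qquad \varphi(z)=(z_1-\alpha)\one_A(z),\\
a=|A|,\qquad g=\int\varphi,\qquad \bar z(\alpha)=\alpha+g/a .
\end{gather*}
For a distant sink, $A$ is the set of hops with progress above $\alpha$, the chord $\Gamma$ is its edge, and $\bar z$ is the mean progress of a uniform hop in $A$. The function $\bar z$ increases from $4/(3\pi)$ to $1$, with derivative $2\beta g/a^2>0$.

\begin{definition}
Let $p=\one_A/a$, let $p^{*j}$ be its $j$-fold convolution, and write $\nabla_zf=f(\cdot-z)-f$. Define
\begin{equation}\label{eq:kappa}
K_n=\frac1a\sum_{j=0}^{n-1}p^{*j}*\varphi,\qquad K=\lim_{n\to\infty}K_n,\qquad
\kappa=\frac12\int_\Gamma\|\nabla_zK\|_2^2\,dz,\qquad k_0=\int_AK,
\end{equation}
where $\Gamma$ carries length measure. \hfill$\blacksquare$
\end{definition}

Informally, $K(y)/\lambda$ is the extra distance that the threshold rule gains from an additional relay at $y$.

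Throughout, $\alpha$ ranges over a fixed compact subinterval of $(0,1)$. The positive constants $C,c$ and those in $O(\cdot)$ depend only on that interval. We assume that $\lambda$ is large and that
\begin{equation}\label{eq:range}
2\le d\le\exp(\lambda^{c_0}),
\end{equation}
where $c_0\in(0,1/20]$ is an absolute constant fixed in Lemma~\ref{lem:bellman}. We also use the scales
\[
\tau=\lambda^{-9/10},\qquad \zeta=\lambda^{-17/20},\qquad \epsilon=\lambda^{-1/50}.
\]

\begin{lemma}\label{lem:kernel}
Let $1\le m\le n$ and $|z|\le2$.
\begin{enumerate}
\item $0\le K_n\le K\le C$. The function $K_n$ vanishes outside $\{y:y_1>\alpha,\ |y|\le n\}$ and equals $\varphi/a$ on $\{y_1\le2\alpha\}$.
\item $\|p^{*n}*\varphi\|_2+\|p^{*n}*\varphi\|_\infty\le Cn^{-1/2}$ and $\|K_n\|_2\le Cn^{1/4}$.
\item $\|\nabla_zK_n\|_2\le C|z|^{1/2}$ and $\|\nabla_z(K_n-K_m)\|_2\le Cm^{-1/4}$.
\item $\kappa$ is finite, positive and continuous in $\alpha$, and $\frac12\int_\Gamma\|\nabla_zK_m\|_2^2\,dz=\kappa+O(m^{-1/4})$. With $\hat f(\xi)=\int e^{i\xi\cdot y}f(y)\,dy$,
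\begin{equation}\label{eq:fourier}
\kappa=\frac1{2\pi^2a^2}\int_{\mathbb{R}^2}\Big(\beta-\cos(\alpha\xi_1)\frac{\sin(\beta\xi_2)}{\xi_2}\Big)\frac{|\hat\varphi(\xi)|^2}{|1-\hat p(\xi)|^2}\,d\xi .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:kernel}.
\end{IEEEproof}

\section{The End-to-End Decision Problem}
\subsection{Policies and the Optimization Problem}
A policy may randomize and may act at any time. It is \emph{uninformed} if its decisions depend only on the model parameters and on everything heard so far along the route. It is \emph{informed} if they may also depend on all of $\Phi$. Any policy produced by a configuration phase that does not learn the phases is informed. So is any policy that knows the number of relays at each hop.

A policy is \emph{admissible} if $\E D$ and $\E H$ are finite and the packet is delivered with probability at least $1-1/d$. Since $\rho\le2d$ on $\Lambda$, an admissible policy satisfies
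\begin{equation}\label{eq:adm}
\E[(X_D)_1]\ge d-\E[\rho(X_D)]\ge d-3 .
\end{equation}
The end-to-end problem of \cite{nk} is
\begin{equation}\label{eq:problem}
\text{minimize }\ \E D\qquad\text{subject to }\ \E H\le d/\gamma .
\end{equation}
Let $D_{\rm un}$ and $D_{\rm in}$ be its infimum over admissible uninformed and admissible informed policies, respectively.

\begin{theorem}[Value of topology information]\label{thm:main}
Fix $\gamma\in(4/(3\pi),1)$ and let $\alpha$ solve $\bar z(\alpha)=\gamma$. For large $\lambda$ and $C\le d\le\exp(\lambda^{c_0})$,
\begin{align}
D_{\rm un}&=\frac{d}{\lambda a\gamma}\Big(1+O\Big(\frac{\log d}{d}\Big)\Big),\label{eq:main1}\\
D_{\rm in}&\ge\frac{d}{\lambda a\gamma}\Big(1-\frac{\kappa}{g\lambda}-O\Big(\lambda^{-51/50}+\frac1d\Big)\Big),\label{eq:main2}
\end{align}
and a threshold policy that is feasible for \eqref{eq:problem} has delay as in \eqref{eq:main1}. Moreover, as $\lambda\to\infty$, uniformly over $\lambda^3\le d\le\exp(\lambda^{c_0})$,
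\begin{equation}\label{eq:main3}
\frac{D_{\rm in}}{D_{\rm un}}=1-\frac{\kappa}{g\lambda}+o\Big(\frac1\lambda\Big).
\end{equation}
\end{theorem}

The proof is completed in Section~\ref{sec:finish}.

\subsection{The Rate at Which Relays Are Heard}
Periodic wake-ups have memory: a relay that has been silent for a while is more likely to wake up soon. For a point $y$ define
\[
\mathcal O_y(t)=\{s\bmod1:\ s<t,\ |X_s-y|\le1\},
\]
and let $o_y(t)$ be the measure of this set. A time $t<D$ is \emph{fresh for} $y$ if $|X_t-y|\le1$ and $t\bmod1\notin\mathcal O_y(t)$. Let $t_y$ be the time at which relay $y$ is first heard. Sums involving $t_y$ run over the relays heard by time $D$.

We use the Mecke formula \cite[Ch.~4]{lp}: for a Poisson process $\Pi$ with diffuse intensity measure $\mu$ and for $f\ge0$, $\E\sum_{x\in\Pi}f(x,\Pi\setminus\{x\})=\int\E f(x,\Pi)\,\mu(dx)$.

\begin{lemma}\label{lem:rate}
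Let $f(t,y)\ge0$ be determined by the information that the policy has strictly before $t$. For an informed policy,
\begin{equation}\label{eq:rate-in}
\E\Big[\sum_yf(t_y,y)\big(1-o_y(t_y)\big)\Bigm|\Phi\Big]
=\E\Big[\int_0^D\sum_{\substack{y\in\Phi\text{ unheard,}\\ t\text{ fresh for }y}}f(t,y)\,dt\Bigm|\Phi\Big].
\end{equation}
For an uninformed policy,
\begin{equation}\label{eq:rate-un}
\E\sum_yf(t_y,y)=\lambda\,\E\int_0^D\!\!\int f(t,y)\one\{t\text{ fresh for }y\}\,dy\,dt .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $y$ and all the randomness except $T_y$, and run the policy with $y$ never waking up. The true run agrees with this silent run until $t_y$. The map $t\mapsto t\bmod1$ is injective on the fresh times of the silent run, and for such a time $t_y=t$ exactly when $T_y=t\bmod1$. So $t_y$ has density $1$ on the fresh times, and $\Pb(t_y\ge t)=1-o_y(t)$. The contribution of $y$ to either side of \eqref{eq:rate-in} is therefore the integral of $f(1-o_y)$ over the fresh times of the silent run.

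For an uninformed policy, the silent run is the run on the network with $y$ deleted. The Mecke formula then gives \eqref{eq:rate-un}.
\end{IEEEproof}

\section{Unknown Topology: Optimality of the Threshold Policy}\label{sec:unknown}
\begin{definition}
Under the \emph{threshold policy} $\pi_\alpha$, each holder forwards to the first neighbor that wakes up with progress above $\alpha$. If none appears within time $\tau$, the holder drops the packet. \hfill$\blacksquare$
\end{definition}

This is the rule $\hat\pi_{SF}$ of \cite{nk} with a common threshold, apart from the timeout, which is very unlikely to occur. We call the time that the packet spends at one holder a \emph{sojourn}.

\begin{theorem}\label{thm:un}
Every admissible uninformed policy satisfies
\begin{equation}\label{eq:un}
\lambda g\,\E D+\alpha\,\E H\ge d-3 .
\end{equation}
The policy $\pi_\alpha$ is admissible, and under it both $\E H$ and $\lambda a\,\E D$ are at most $d/\bar z(\alpha)+C\log d$.
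\end{theorem}
\begin{IEEEproof}
Put $Y_t=(X_t)_1-\alpha H_t$. When $y$ is first heard, call $y_1-\alpha(H_{t_y-}+1)$ its \emph{offer}. Let $M_t$ be the maximum of $0$ and all offers made by time $t$. Whenever $y$ holds the packet, $Y$ is at most its offer, so $Y_t\le M_t$. Hence $M$ jumps by at most $\varphi(y-X_{t_y-})$ at $t_y$. By \eqref{eq:rate-un}, $\E Y_D\le\E M_D\le\lambda g\,\E D$. Now \eqref{eq:adm} gives \eqref{eq:un}.

Under $\pi_\alpha$, $\rho$ falls by more than $\alpha$ at each hop. The times at which a given point is in range therefore lie in an interval of length $C\tau<1$, and they are all fresh. A relay that is acceptable to the present holder has not been heard before, since it would have been accepted then. By \eqref{eq:rate-un}, acceptable relays appear with stochastic intensity $\lambda\,dy\,dt$ on the acceptance region, and this determines the law of the route \cite{brem}. Apart from timeouts, the sojourn at $x$ is exponential with rate $\lambda a_x$, where $a_x$ is the area of the acceptance region. The next holder is independent of the sojourn and uniform in that region.

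Let $\bar z_x$ be the mean progress of this hop. For $\rho(x)>1$ we have $a_x\ge c$ and $|a_x-a|+|\bar z_x-\bar z|\le C/\rho(x)$. The sum of $1/\rho$ over the holders with $\rho>1$ is at most $C\log d$. For the chain without timeouts, summing the mean progress gives $\bar z\,\E H=d+O(\log d)$, and summing the mean sojourns gives $\lambda a\,\E D=\E H+O(\log d)$. Timeouts only reduce $D$ and $H$. Their total probability is at most $Cd\exp(-c\lambda^{1/10})\le1/d$.
\end{IEEEproof}

\section{Known Topology: Matching Bounds on the Delay}
By Theorem~\ref{thm:un}, an uninformed policy can make $(X_t)_1-\alpha H_t$ grow at rate $\lambda g$ and no faster. We now show that the corresponding rate for informed policies is $\lambda g+\kappa+o(1)$.

\subsection{An Approximate Solution of the Bellman Equation}
Given a function $u$ on the nodes, write
\[
w(x,y)=u(y)-u(x)-\alpha .
\]
Suppose for a moment that each relay woke up according to a unit-rate Poisson process. Then $\sum_{y\sim x}w(x,y)^+$ would be the largest possible drift of $u(X_t)-\alpha H_t$ at $x$. The Bellman equation asks that this drift not depend on $x$.

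\begin{lemma}\label{lem:bellman}
There is an absolute constant $c_0\in(0,1/20]$ with the following property. Under \eqref{eq:range} there are a function $u$ and an event $\mathcal G$, both determined by $\Phi$, such that $\Pb(\mathcal G^c)\le\exp(-\lambda^{2c_0})$ and the following hold on $\mathcal G$.
\begin{itemize}
\item[(G1)] Each square of the grid $\lambda^{-1/5}\mathbb{Z}^2$ within distance $2$ of $\Lambda$ contains between $\lambda^{3/5}-\lambda^{2/5}$ and $\lambda^{3/5}+\lambda^{2/5}$ relays.
\item[(G2)] $|u(x)-x_1|\le\lambda^{-1/5}$ for every node $x$ within distance $1$ of $\Lambda$.
\item[(G3)] $\big|\sum_{y\sim x}w(x,y)^+-(\lambda g+\kappa-k_0)\big|\le\epsilon$ for every node $x\in\Lambda$.
\end{itemize}
The same holds with $x_1$ replaced by $x\cdot e$, for any given unit vector $e$.
\end{lemma}
\begin{IEEEproof}
We take $u(x)=x_1+h(x)+\tilde h(x)$. The field $h$ is linear in $\Phi$ and cancels the fluctuations of order $\sqrt\lambda$ in the sum. It leaves a quadratic term of order $1$, with mean close to $\kappa-k_0$. The field $\tilde h$ cancels the fluctuations of that term. The full proof is in Appendix~\ref{app:bellman}.
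\end{IEEEproof}

We record two consequences of $\mathcal G$ for a node $x\in\Lambda$. First, let $E$ be a convex subset of the unit disc about $x$, and let $f$ be a function on $E$ with bound and Lipschitz constant $O(1)$. Only $O(\lambda^{1/5})$ grid squares meet the boundary of $E$, so (G1) gives
\begin{equation}\label{eq:equi}
\sum_{y\in\Phi\cap E}f(y)=\lambda\int_Ef+O(\lambda^{4/5}).
\end{equation}
Second, $|w(x,y)-(y_1-x_1-\alpha)|\le2\lambda^{-1/5}$ for $y\sim x$. Call the neighbor $y$ \emph{marginal} if $|y_1-x_1-\alpha|\le3\lambda^{-1/5}$. By \eqref{eq:equi} there are $O(\lambda^{4/5})$ marginal neighbors.

\subsection{Accounting for Periodicity}
Time spent at one holder raises the wake-up rates of the unheard relays near it, and this helps the next few holders as well. To account for the effect, define
\[
k(v)=\int K(z)\one\{|v+z|\le1\}\,dz .
\]
By Lemma~\ref{lem:kernel}.1, $k$ is bounded and Lipschitz, $k(v)=0$ for $v_1\ge1$, and $k(0)=k_0$. The identity $aK=\varphi+\one_A*K$ gives
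\begin{equation}\label{eq:renewal}
\int_A\Big(\varphi(z)\one\{|v+z|\le1\}+k(v+z)-k(v)\Big)dz=0 .
\end{equation}
Given finitely many points $L_i$ whose first coordinates are at least $\alpha/2$ apart, and times $s_i\in[0,\tau]$, put
\begin{equation}\label{eq:rpsi}
r(y)=\sum_is_i\one\{|y-L_i|\le1\},\qquad \psi(y)=\sum_is_i\,k(y-L_i).
\end{equation}
Then $r=O(\tau)$ everywhere. Also $\psi(y)=O(\tau)$ whenever $(L_i)_1\le y_1+2$ for all $i$, because only $O(1)$ terms are then nonzero.

\begin{lemma}\label{lem:drift}
Assume $\mathcal G$. Let $x\in\Lambda$ be a node with $(L_i)_1\le x_1+1$ for all $i$. Let $E$ be a set of neighbors of $x$ that contains all those with $w(x,y)>0$ and differs from $\Phi\cap(x+A)$ only in marginal neighbors. Then
\[
\sum_{y\in E}\frac{w(x,y)^++\psi(y)-\psi(x)}{1-r(y)}=\lambda g+\kappa-k_0+O(\epsilon).
\]
\end{lemma}
\begin{IEEEproof}
Each summand equals $w^++\big[w^+r(y)+\psi(y)-\psi(x)\big]+O(\tau^2)$. The sum of the terms $w^+$ is given by (G3). In the sum of the brackets, replace $E$ by $\Phi\cap(x+A)$ and $w^+$ by $\varphi(y-x)$. This costs $O(\tau\lambda^{4/5})$ and leaves
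\[
\sum_is_i\sum_{y\in\Phi\cap(x+A)}\Big(\varphi(y-x)\one\{|y-L_i|\le1\}+k(y-L_i)-k(x-L_i)\Big).
\]
Only $O(1)$ of the inner sums are nonzero. Each is $O(\lambda^{4/5})$, by \eqref{eq:equi} and by \eqref{eq:renewal} with $v=x-L_i$. Finally, $\tau\lambda^{4/5}+\lambda\tau^2=O(\epsilon)$.
\end{IEEEproof}

\emph{Discussion of Lemma~\ref{lem:drift}:} The $L_i$ will be past and present holders, and the $s_i$ their sojourns. While the packet waits at $x$, the quantity $\psi(x)$ then grows at rate $k(0)=k_0$. This cancels the term $-k_0$ and leaves the rate $\lambda g+\kappa$. \hfill$\blacksquare$

\subsection{Lower Bound for All Informed Policies}\label{sec:converse}
An arbitrary policy may linger, move backwards, or return to a relay heard long ago. We handle this by tracking the best offer, as in Theorem~\ref{thm:un}. Small bonuses keep the best offer at least $\zeta$ above all others. Since $\zeta\gg\tau$, this gap dominates the corrections due to periodicity.

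\begin{theorem}[Lower bound]\label{thm:converse}
On $\mathcal G$, every informed policy with $\E[D+H\mid\Phi]<\infty$ satisfies
\begin{equation}\label{eq:quenched}
\E\big[(X_D)_1-\alpha H\bigm|\Phi\big]\le(\lambda g+\kappa+C\epsilon)\,\E[D\mid\Phi]+1 .
\end{equation}
Consequently every admissible informed policy satisfies
\begin{equation}\label{eq:in}
(\lambda g+\kappa+C\epsilon)\,\E D+\alpha\,\E H\ge d-5 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Since $(X_D)_1\le3d$ and $3d\,\Pb(\mathcal G^c)\le1$, the bound \eqref{eq:in} follows from \eqref{eq:quenched} and \eqref{eq:adm}. To prove \eqref{eq:quenched}, fix $\Phi\in\mathcal G$ and condition on it throughout.

\emph{Step 1: Offers and leaders.}
We maintain a toll $\theta$, a record $M$ and a node $L$ called the \emph{leader}, and we put $Y=u(X)-\theta$. Initially $\theta=0$, $M=u(0)$, and the leader is the source. They are updated as follows.
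\begin{itemize}
\item When $y$ is first heard by holder $x$, its offer is $Y+w(x,y)$. If the offer exceeds $M-\zeta$, then $y$ becomes the leader and $M$ is replaced by the larger of the offer and $M+\zeta$. The new $M$ exceeds the offer by a \emph{bonus} $b(y)\in[0,2\zeta]$.
\item Each hop adds $\alpha$ to $\theta$, with one exception. A hop to the present leader $y$ adds only $\alpha-b(y)$ if it is the first hop since $y$ was first heard.
\end{itemize}
Call a time \emph{tight} if $X=L$ and $Y=M$. We need three facts.

(i) \emph{At a time that is not tight, $Y\le M-\zeta$.} A change of leader raises $M$ by at least $\zeta$, so it suffices to check hops. The exceptional hop gives $Y=M$. After any other hop to a relay $y$, the value of $Y$ is the offer of $y$ less the toll paid between that offer and this hop. If $y$ is not the leader, its offer is at most $M-\zeta$. If it is the leader, that toll is at least $\alpha-2\zeta\ge\zeta$. A return to the source gives $Y\le u(0)-\alpha\le M-\zeta$.

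(ii) \emph{The jumps of $M$ caused by the relays in any unit disc total at most $4$.} Let $L_0,L_1,\ldots$ be the successive leaders and $M_0,M_1,\ldots$ their records. For $j\ge1$ we have $u(L_j)=M_j+\theta+\alpha-b(L_j)$, where $\theta$ is the toll when $L_j$ is first heard. Since $\theta$ never decreases,
\begin{equation}\label{eq:order}
u(L_j)-u(L_i)\ge M_j-M_i-2\zeta\qquad(i<j).
\end{equation}
The first leader in the disc causes a jump of at most $1$. By \eqref{eq:order} and (G2), the later ones together contribute at most $3$.

(iii) \emph{Leaders that have a tight time have first coordinates at least $\alpha/2$ apart.} At a tight time $u(L)=M+\theta$, and at least one hop separates two such leaders. Now use (G2).

\emph{Step 2: The potential.}
Let $\sigma_i$ be the tight time that leader $L_i$ has had so far, and let $\sigma$ be that of the present leader. Define $r$ and $\psi$ by \eqref{eq:rpsi} with $s_i=\min\{\sigma_i,\tau\}$, omitting leaders with $\sigma_i=0$. Fact (iii) allows this. Put
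\[
\Psi=M+\psi(L)+\chi(\sigma),\qquad \chi(\sigma)=\tau\exp\big(-\lambda a(\tau-\sigma)^+\big).
\]
Call a time \emph{regular} if it is tight and $\sigma<\tau$. Between changes of leader, $\Psi$ grows at rate $k_0+\lambda a\chi(\sigma)$ at regular times and is constant otherwise.

For $y\sim X_t$, let $\Delta M$ and $\Delta(t,y)$ be the jumps that $M$ and $\Psi$ would make if $y$ were first heard at $t$. Both are zero unless $y$ would become the leader. In that case $\Delta M\ge\zeta$ and
\[
\Delta(t,y)=\Delta M+\psi(y)-\psi(L)+\chi(0)-\chi(\sigma).
\]
By \eqref{eq:order}, $\psi(L)$ and $\psi(y)$ are $O(\tau)$. Hence $\Delta=\Delta M+O(\tau)$ and $0\le\Delta\le2\Delta M$.

\emph{Step 3: The mean of the jumps.}
Let $I$ be the total irregular time before $D$, and let $I_y$ be the part of it during which $y$ is in range. Then $o_y(t)\le r(y)+I_y$, with $r$ evaluated at time $t$. Since $r\le1/2$,
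\[
1\le\frac{1-o_y(t)}{1-r(y)}+2I_y .
\]
Applying (ii) to the disc about the holder at each irregular time gives $\sum_y\Delta(t_y,y)I_y\le8I$. As $\Delta\ge0$, identity \eqref{eq:rate-in} yields
\begin{equation}\label{eq:jumps}
\E\sum_y\Delta(t_y,y)\le\E\int_0^DQ_t\,dt+16\,\E I,\qquad Q_t=\sum_{y\sim X_t}\frac{\Delta(t,y)}{1-r(y)} .
\end{equation}

\emph{Step 4: The drift.}
At a tight time, $y$ would become the leader exactly when $w=w(X_t,y)>-\zeta$, and then $\Delta M=\max\{w,\zeta\}$. There are $\lambda a+O(\lambda^{4/5})$ such neighbors. Moreover $\Delta M=w^+$ except at marginal neighbors, where the two differ by at most $\zeta$. Since $\zeta\lambda^{4/5}+\lambda\chi(0)=O(\epsilon)$, Lemma~\ref{lem:drift} gives
\[
Q_t=\lambda g+\kappa-k_0-\lambda a\chi(\sigma)+O(\epsilon).
\]
At a regular time, adding the continuous growth of $\Psi$ gives $\lambda g+\kappa+O(\epsilon)$. At a tight irregular time $\chi(\sigma)=\tau$, so $Q_t\le\lambda g-a\lambda^{1/10}+O(1)$.

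At a time that is not tight, (i) shows that $y$ can become the leader only if $w>0$, and that then $\Delta M\le\max\{w-\zeta,\zeta\}$. This bound equals $w-\zeta$ if $y$ is not marginal, and it is always at most $w+\zeta$. By (G3),
\[
Q_t\le\lambda g-\lambda a\zeta+O(1+\zeta\lambda^{4/5}+\lambda\tau)\le\lambda g-\tfrac12a\lambda^{3/20}.
\]

Thus $Q_t+16\le\lambda g$ at every irregular time. Together with \eqref{eq:jumps} this proves $\E\Psi_D-\Psi_0\le(\lambda g+\kappa+C\epsilon)\E D$. Finally $\Psi_D\ge Y_D\ge u(X_D)-\alpha H$ and $\Psi_0=u(0)+\chi(0)$, so (G2) gives \eqref{eq:quenched}.
\end{IEEEproof}

\subsection{A Policy That Attains the Bound}\label{sec:achieve}
The natural policy accepts $y$ when $w(x,y)>0$. The function $u$ is built for a fixed direction, so the packet must occasionally be aimed at the sink again.

\begin{definition}
Take $\lceil\lambda^2\rceil$ equally spaced unit vectors $e$, and let $u_e$, $w_e$ and $\mathcal G_e$ be given by Lemma~\ref{lem:bellman}. The policy $\pi^*_\alpha$ drops the packet at once unless every $\mathcal G_e$ holds. Otherwise it works in stages of $n_1=\lceil\lambda^{5/4}\rceil$ hops.
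\begin{itemize}
\item At the start of a stage it picks the $e$ closest to the direction of the sink. During the stage, holder $x$ accepts $y$ if $w_e(x,y)>0$.
\item Once a stage ends with $\rho\le\lambda^{7/4}$, every later holder accepts $y$ if its progress exceeds $\alpha$.
\end{itemize}
A relay can be accepted only at the instant it is first heard. The packet is dropped if a sojourn reaches $\tau$. \hfill$\blacksquare$
\end{definition}

\begin{theorem}[Upper bound]\label{thm:achieve}
For $\lambda^3\le d\le\exp(\lambda^{c_0})$ the policy $\pi^*_\alpha$ is admissible, and
\begin{equation}\label{eq:achieve}
(\lambda g+\kappa)\,\E D+\alpha\,\E H=d\big(1+O(\lambda^{-51/50})\big),\qquad
\E H=\frac{d}{\bar z(\alpha)}\big(1+O(\lambda^{-1/5})\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
During a stage the direction of the sink stays within $O(\lambda^{-1/2})$ of $e$, so $w_e(x,y)=\rho(x)-\rho(y)-\alpha+O(\lambda^{-1/5})$. Throughout the route, therefore, a newly heard relay is accepted if its progress exceeds $\alpha+C\lambda^{-1/5}$, and only if its progress exceeds $\alpha/2$. As in Theorem~\ref{thm:un}, every time is fresh for every neighbor, and the neighbors with progress above $\alpha+C\lambda^{-1/5}$ are unheard. There are at least $c\lambda$ of them by (G1). By \eqref{eq:rate-in}, each unheard neighbor wakes up with intensity $1/(1-o_y)\ge1$. The probability of a drop is thus at most
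\[
\lceil\lambda^2\rceil\exp(-\lambda^{2c_0})+Cd\exp(-c\lambda^{1/10})\le1/d .
\]

Call a sojourn, and the hop that ends it, \emph{steady} if it belongs to a stage and comes after the first $\lceil4/\alpha\rceil+1$ hops of that stage. During a steady sojourn, no neighbor of the holder has been in range in an earlier stage. Define $r$ and $\psi$ by \eqref{eq:rpsi} from the holders of the present stage and their sojourns so far, in coordinates with first axis $e$. Then $o_y=r(y)$ for every neighbor $y$. Every neighbor with $w_e>0$ is unheard, because $u_e$ increases along the route and the neighbor would otherwise have been accepted earlier.

So in a steady sojourn the packet moves to each $y$ with $w_e>0$ at rate $1/(1-r(y))$. The total hop rate is $\lambda a(1+O(\lambda^{-1/5}))$. By Lemma~\ref{lem:drift}, the process $u_e(X_t)-\alpha H_t+\psi(X_t)$ has drift $\lambda g+\kappa+O(\epsilon)$. Let $D'$ be the total steady time and $H'$ the number of steady hops. Let $Z'$ be the sum of the displacements of those hops, each projected on the vector $e$ of its stage. There are $O(d/n_1)$ stages, so
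\begin{equation}\label{eq:steady}
\E Z'-\alpha\E H'=\big(\lambda g+\kappa+O(\epsilon)\big)\E D'+O(d/n_1),\qquad
\E H'=\lambda a\big(1+O(\lambda^{-1/5})\big)\E D' .
\end{equation}

There are $O(d/n_1+\lambda^{7/4})$ other sojourns, each of length at most $\tau$. Since $d\ge\lambda^3$, both $H-H'$ and $\lambda(D-D')$ are $O(d\lambda^{-23/20})$. In a stage that starts at $x$, the projected displacement differs from the fall in $\rho$ by $O(n_1^2/\rho(x)+n_1\lambda^{-2})$. These differences total $O(n_1\log d+d\lambda^{-2})$. The total fall in $\rho$ has mean $d-O(1)$, and hence $\E Z'=d+O(d\lambda^{-23/20})$. Substituting in \eqref{eq:steady} gives $\E D=O(d/\lambda)$ and then both claims.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}
We have $1-\alpha/\gamma=g/(a\gamma)$. Inserting $\E H\le d/\gamma$ into \eqref{eq:un} gives the lower bound in \eqref{eq:main1}, and inserting it into \eqref{eq:in} gives \eqref{eq:main2}. Since $\bar z$ has a positive derivative, Theorem~\ref{thm:un} shows that the threshold $\alpha+C\log d/d$ is feasible for a suitable $C$. Its delay gives the upper bound in \eqref{eq:main1}.

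It remains to bound $D_{\rm in}$ from above when $d\ge\lambda^3$. Let the threshold of $\pi^*$ run over a grid of mesh $\lambda^{-2}$ in $[\alpha-\lambda^{-1/10},\alpha+\lambda^{-1/10}]$. By the second relation in \eqref{eq:achieve}, $\E H-d/\gamma$ changes sign between some grid point $\alpha'$ and the next. A random choice between these two policies is admissible and achieves $\E H=d/\gamma$.

Write $g'$ for the value of $g$ at $\alpha'$. The first relation in \eqref{eq:achieve} and the continuity of $\kappa$ give, for this mixture,
\[
(\lambda g'+\kappa)\,\E D=d\big(1-\alpha'/\gamma+o(1/\lambda)\big).
\]
Now $g'\ge\int_A(z_1-\alpha')\,dz=a(\gamma-\alpha')$, and $g'\to g$. Therefore
\[
\E D\le\frac{d}{a\gamma}\cdot\frac{g'+o(1/\lambda)}{\lambda g'+\kappa}
=\frac{d}{\lambda a\gamma}\Big(1-\frac{\kappa}{g\lambda}+o\Big(\frac1\lambda\Big)\Big).
\]
Together with \eqref{eq:main1} and \eqref{eq:main2}, this proves \eqref{eq:main3}. \hfill$\blacksquare$

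\section{Relationship with the Case Where the Phases Are Known}\label{sec:clocks}
High density does not make every kind of side information worthless.

\begin{theorem}
Let $\gamma$ and $\alpha$ be as in Theorem~\ref{thm:main}. For large $\lambda$ and $C\le d\le\exp(\lambda^{c_0})$, some admissible policy that knows $\Phi$ and all the phases has $\E H\le d/\gamma$ and $\E D\le(1-c)D_{\rm un}$.
\end{theorem}
\begin{IEEEproof}
The policy computes the route of $\pi_\alpha$ in advance and shortens it. Choose an integer $n\ge2$ and then $\nu>0$ such that
\[
\frac{n+1}{n}(\alpha+\nu)+2\nu<1,\qquad \frac{n^2-1}{n}(\alpha+\nu)+\nu<(n+1)\alpha .
\]
Cut the route into blocks of $n+1$ hops. Call a block $x^0,\ldots,x^{n+1}$ \emph{slack} if each of its hops has length at most $\alpha+\nu$ and the sojourn at $x^n$ lasts at least $1/\lambda$. By the law of the route found in Theorem~\ref{thm:un}, the mean number of slack blocks is at least $cd$.

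For a slack block and $1\le i<n$, let $B_i$ be the disc of radius $\nu$ about $x^0+\frac in(x^{n+1}-x^0)$. Let $I_i$ be the $i$th of $n-1$ equal parts of the sojourn at $x^n$. Suppose that each $B_i$ contains a relay that wakes up in $I_i$. By the first inequality above, these relays carry the packet from $x^0$ to $x^{n+1}$ in $n$ hops, with the same arrival time.

The pairs $(y,T_y)$ form a Poisson process of intensity $\lambda$ on $\mathbb{R}^2\times[0,1)$. The policy $\pi_\alpha$ explores it only on the union, over the holders, of the acceptance region times the sojourn modulo $1$. By the strong Markov property \cite{zuyev}, the process outside this stopping set is still Poisson given the route.

The cells $B_i\times(I_i\bmod1)$ lie outside the explored set. Indeed, the second inequality above keeps $B_i$ out of the acceptance region of $x^n$. Any other holder within range of $B_i$ has its sojourn within time $C\tau<1$ of $I_i$, so that sojourn is disjoint from $I_i$ modulo $1$. The cells are disjoint, and each contains at least $\pi\nu^2/(n-1)$ points on average. Each slack block can therefore be shortened with conditional probability at least $c$.

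This saves at least $cd$ hops on average without adding delay, uniformly for thresholds near $\alpha$. For large $d$ we can thus meet the hop constraint with a fixed threshold $\alpha'<\alpha$. Since $a\bar z=\int_Az_1\,dz$ is strictly decreasing in the threshold, Theorem~\ref{thm:un} and \eqref{eq:main1} complete the proof.
\end{IEEEproof}

\section{Conclusion}
For dense Poisson networks, and over the stated range of distances, the threshold heuristic of \cite{nk} solves the end-to-end problem among uninformed policies up to end effects. On long routes, a configuration phase that learns every location reduces the delay by the fraction $(\kappa/g+o(1))/\lambda$. Learning the phases as well reduces it by a constant fraction.

The results are asymptotic, and we have not tried to optimize the exponents in the error terms. They give no numerical guarantee at the moderate density simulated in \cite{nk}. They also leave open the regime in which $\gamma\to1$ so fast that each hop has only boundedly many acceptable relays.

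\appendices
\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
\emph{Part 1.} Let $S_j$ be the random walk with step density $p$, so that $p^{*j}*\varphi(y)=\E\varphi(y-S_j)$. Each step has length at most $1$ and first coordinate above $\alpha$. Hence $p^{*j}*\varphi$ vanishes outside $\{y_1>(j+1)\alpha,\ |y|\le j+1\}$, and $y-S_j\in A$ for at most $1+1/\alpha$ values of $j$. This proves Part 1.

\emph{Parts 2 and 3.} Since $A$ contains a disc of radius $c$, we have $|\hat p(\xi)|\le e^{-c|\xi|^2}$ for $|\xi|\le1$ and $|\hat p(\xi)|\le1-c$ for $|\xi|\ge1$. Also $\mathrm{Im}\,\hat p(\xi)=\bar z\xi_1+O(|\xi|^3)$. It follows that
\[
|1-\hat p(\xi)|\ge c\,(|\xi_1|+\xi_2^2)\qquad(|\xi|\le1).
\]
We apply Plancherel's identity, using $\hat K_n=\hat\varphi\,(1-\hat p^{\,n})/(a(1-\hat p))$.

First, $\|p^{*n}*\varphi\|_2^2\le C\int|\hat p|^{2n}|\hat\varphi|^2\le C/n$. The bound on the supremum follows from $\|p*f\|_\infty\le\|p\|_2\|f\|_2$. Next,
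\[
\|K_n\|_2^2\le C+C\int\frac{d\xi}{(n^{-1}+|\xi_1|+\xi_2^2)^2}\le C\sqrt n .
\]
For $|\xi_2|\le1$ we have $\int_{-1}^1|\xi|^2(|\xi_1|+\xi_2^2)^{-2}d\xi_1\le C$. Splitting the frequencies at $|\xi|=1$ therefore gives
\begin{align*}
\|\nabla_zK_n\|_2^2&\le C|z|^2+C\|\nabla_z\varphi\|_2^2\le C|z|,\\
\|\nabla_z(K_n-K_m)\|_2^2&\le C\int e^{-cm\xi_2^2}d\xi_2+Ce^{-cm}\le Cm^{-1/2}.
\end{align*}

\emph{Part 4.} By Part 3, $\nabla_zK_m\to\nabla_zK$ in $L^2$ at rate $m^{-1/4}$, uniformly in $z$ and $\alpha$. This gives finiteness and the stated approximation. It also gives continuity, since each $K_m$ is continuous in $\alpha$ as an element of $L^2$. For $z\in\Gamma$ we have $\nabla_zK=-\varphi/a$ on $\{y_1\le2\alpha\}$, so
\[
\kappa\ge\frac{\beta}{a^2}\int_{y_1\le2\alpha}\varphi^2>0 .
\]
Formula \eqref{eq:fourier} follows from Plancherel's identity on integrating $|e^{i\xi\cdot z}-1|^2$ over $z\in\Gamma$. \hfill$\blacksquare$

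\section{Proof of Lemma~\ref{lem:bellman}}\label{app:bellman}
\subsection{Moment Bounds}
Let $W(dy)=\Phi(dy)-\lambda\,dy$. For a random variable $V$ and a number $B$, write $V\prec B$ if
\[
(\E V^q)^{1/q}\le Cq^bB\quad\text{for all even }q\ge2,
\]
where $b$ is an absolute constant. By the Minkowski and Cauchy--Schwarz inequalities, such bounds can be added, integrated against deterministic measures, and multiplied. Markov's inequality with a suitable $q$ shows that, for fixed $s>0$,
\begin{equation}\label{eq:tail}
V\prec B\quad\Longrightarrow\quad\Pb(|V|>\lambda^{s}B)\le\exp(-c\lambda^{s/b}).
\end{equation}
Call a random field $V(y)$ \emph{forward} if each $V(y)$ is determined by $\Phi\cap\{y':y_1'>y_1+\alpha/2\}$.

\begin{lemma}\label{lem:poisson}
\begin{enumerate}
\item If $f$ is deterministic, bounded and compactly supported, then $\int f\,dW\prec\sqrt\lambda\|f\|_2+\|f\|_\infty$.
\item Let $E$ be a deterministic subset of the unit disc about $x$, and let $V(y)\prec B$ uniformly on $E$. Suppose that $V$ is forward or is independent of $\Phi\cap E$. Then, for each fixed integer $j\ge1$,
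\[
\int_EV\,dW\prec(1+\lambda|E|)^{1/2}B,\qquad\sum_{y\in\Phi\cap E}|V(y)|^j\prec(1+\lambda|E|)B^j,
\]
and $\E\int_EV\,dW=0$.
\item The two bounds in Part 2 also hold for $V(y)=U(y)-U(x)$, if $U$ is forward and $U(y)-U(y')\prec B$ whenever $|y-y'|\le2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The integral $\int f\,dW$ has mean zero and $j$th cumulant $\lambda\int f^j$ for $j\ge2$. A set of size $q$ has at most $q^q$ partitions. The moment-cumulant formula and interpolation between $L^2$ and $L^q$ therefore give
\[
\E\Big(\int f\,dW\Big)^q\le q^q\max\big\{\|f\|_{L^2(\lambda dy)},\|f\|_{L^q(\lambda dy)}\big\}^q .
\]
Part 1 follows because $\|f\|_{L^q(\lambda dy)}\le\max\{\|f\|_{L^2(\lambda dy)},\|f\|_\infty\}$.

For $f$ supported on $E$, both norms in the display are at most $(1+\lambda|E|)^{1/2}(|E|^{-1}\int_E|f|^q)^{1/q}$. If $V$ is independent of $\Phi\cap E$, conditioning on $V$ gives the first bound of Part 2 and the zero mean. If $V$ is forward, cut $E$ into $O(1)$ vertical slabs of width $\alpha/2$. On each slab, $V$ is independent of the points in that slab. The second bound follows by applying the first to $|V|^j$ and adding $\lambda\int_E|V|^j$.

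For Part 3, put $x'=x+(1,0)$ and write $V(y)=[U(y)-U(x')]+[U(x')-U(x)]$. The first bracket is forward on $E$, and the second does not depend on $y$.
\end{IEEEproof}

\subsection{Construction of $u$}
Put $\ell=\lceil\lambda^{11/10}\rceil$, $m=\lceil\lambda^{1/10}\rceil$ and $N=\lceil\lambda^{3/20}\rceil$. Let $Pf(x)=a^{-1}\int_Af(x+z)\,dz$. Define the stationary forward fields
\begin{align*}
h_n(x)&=\frac1\lambda\int K_n(y-x)\,W(dy),\\
R_n(x)&=\int_{x+A}\big(h_n(y)-h_n(x)\big)W(dy)+\frac\lambda2\int_\Gamma\big(h_n(x+z)-h_n(x)\big)^2dz .
\end{align*}
By Lemmas~\ref{lem:kernel} and \ref{lem:poisson}.1, for $|y-y'|\le2$,
\begin{equation}\label{eq:incr}
h_n(y)-h_n(y')\prec\lambda^{-1/2}|y-y'|^{1/2}+\lambda^{-1},
\end{equation}
and the corresponding increments of $h_\ell-h_m$ are $\prec\lambda^{-1/2}m^{-1/4}$. Lemma~\ref{lem:poisson}.3 then gives
\begin{equation}\label{eq:R}
R_m\prec1,\qquad R_\ell-R_m\prec m^{-1/4}\le\lambda^{-1/40}.
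\end{equation}

We next compute the mean of $R_m$. We have $\E\int_Ah_m\,dW=0$ because $h_m$ is forward. Also $\E[h_m(0)W(A)]=\int_AK_m=k_0$, since $m>1/\alpha$. Finally $\lambda\E(h_m(z)-h_m(0))^2=\|\nabla_zK_m\|_2^2$. By Lemma~\ref{lem:kernel}.4,
\begin{equation}\label{eq:mean}
\E R_m=\kappa-k_0+O(\lambda^{-1/40}).
\end{equation}

Let $\bar R=R_m-\E R_m$, and set
\[
h=h_\ell,\qquad \tilde h=\frac1{\lambda a}\sum_{j=0}^{N-1}\Big(1-\frac jN\Big)P^j\bar R,\qquad U=h+\tilde h,\qquad u(x)=x_1+U(x).
\]
Both $h$ and $\tilde h$ are forward, and
\begin{equation}\label{eq:size}
h\prec\lambda^{-1/2}\ell^{1/4}=O(\lambda^{-9/40}),\qquad \tilde h\prec N/\lambda=O(\lambda^{-17/20}).
\end{equation}
Define
\[
F(x)=\sum_{y\sim x,\ y_1>x_1}w(x,y)^+ .
\]
We shall prove that, for each deterministic $x$,
\begin{equation}\label{eq:goal}
F(x)-(\lambda g+\kappa-k_0)\prec\lambda^{-1/40}.
\end{equation}
By stationarity we take $x=0$. Write $\eta(z)=U(z)-U(0)$ and
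\[
\omega(t,\eta)=(t+\eta)^+-(t+\eta)\one\{t>0\}.
\]
Then $F(0)=F_1+F_2$, where
\[
F_1=\sum_{z\in\Phi\cap A}\big(z_1-\alpha+\eta(z)\big),\qquad F_2=\sum_{z\sim0,\ z_1>0}\omega\big(z_1-\alpha,\eta(z)\big).
\]

\subsection{The Linear Part}
Splitting $\Phi$ into $\lambda\,dz$ and $W$ gives
\[
F_1=\lambda g+\int\varphi\,dW+\lambda a(PU-U)(0)+\int_A\eta\,dW .
\]
Since $aK_\ell-a\,p*K_\ell=\varphi-p^{*\ell}*\varphi$,
\[
\int\varphi\,dW+\lambda a(Ph-h)(0)=\int p^{*\ell}*\varphi\;dW\prec(\lambda/\ell)^{1/2}\le\lambda^{-1/20}.
\]
Summation by parts gives
\[
\lambda a(P\tilde h-\tilde h)(0)=-\bar R(0)+\int\bar R\,d\mu,
\]
where $\mu$ is the average of the laws of $S_1,\ldots,S_N$ from Appendix~\ref{app:kernel}.

To bound the last integral, cut the plane into vertical slabs of width $2m+2$. The walk advances by more than $\alpha$ per step, so each slab has mass $\mu_i\le Cm/N$. The integral of $\bar R$ over slab $i$ is centered and is $\prec\mu_i$. The integrals over alternate slabs are independent, because $\bar R(y)$ depends only on the points within distance $m+1$ of $y$. For independent centered variables, the Marcinkiewicz--Zygmund inequality gives $\|\sum V_i\|_{L^q}\le C\sqrt q\,(\sum\|V_i\|_{L^q}^2)^{1/2}$. Applying it to the odd and the even slabs,
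\[
\int\bar R\,d\mu\prec\Big(\sum_i\mu_i^2\Big)^{1/2}\le C(m/N)^{1/2}=O(\lambda^{-1/40}).
\]

The contribution of $\tilde h$ to $\int_A\eta\,dW$ is $\prec\lambda^{1/2-17/20}$, by Lemma~\ref{lem:poisson}.3. Altogether,
\begin{equation}\label{eq:F1}
F_1-\lambda g-\int_A\big(h(z)-h(0)\big)W(dz)+\bar R(0)\prec\lambda^{-1/40}.
\end{equation}

\subsection{The Part Near the Chord}
The function $\omega$ is $1$-Lipschitz in $\eta$ and satisfies
\[
0\le\omega(t,\eta)\le|\eta|\one\{|t|\le|\eta|\},\qquad\int_{\mathbb{R}}\omega(t,\eta)\,dt=\eta^2/2 .
\]
Let $\delta=\lambda^{-2/5}$ and $S=\{z:|z|\le1,\ |z_1-\alpha|\le\delta\}$. Outside $S$ we have $\omega\le|\eta|^{11}/\delta^{10}$. By Lemma~\ref{lem:poisson}.3 with $B=\lambda^{-1/2}$, the points outside $S$ contribute $\prec\lambda\cdot\lambda^{-11/2}\cdot\lambda^4=\lambda^{-1/2}$ to $F_2$.

On $S$ we replace $\eta$ by a field that is independent of $\Phi\cap S$. Put $z^*=(\alpha,z_2)$ and
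\[
h^\circ=\frac1\lambda\int_{\mathbb{R}^2\setminus S}K_\ell\,dW,\qquad \eta^\circ(z)=h(z^*)-h^\circ .
\]
The independence holds because $h(z^*)$ depends only on the points with first coordinate above $2\alpha$. On $S$ we have $K_\ell=\varphi/a\le\delta/a$, so
\begin{equation}\label{eq:hcirc}
h(0)-h^\circ\prec\lambda^{-1}\delta\sqrt{\lambda\delta}=\lambda^{-11/10}.
\end{equation}
Now
\[
\eta(z)-\eta^\circ(z)=\big[h(z)-h(z^*)+\tilde h(z)\big]-\big[h(0)-h^\circ+\tilde h(0)\big].
\]
The first bracket is forward on $S$, and the second does not depend on $z$. Both are $\prec\lambda^{-7/10}$, by \eqref{eq:incr}, \eqref{eq:size} and \eqref{eq:hcirc}. The replacement therefore changes the sum over $S$ by $\prec\lambda\delta\cdot\lambda^{-7/10}=\lambda^{-1/10}$.

Since $\eta^\circ\prec\lambda^{-1/2}$, Lemma~\ref{lem:poisson}.2 shows that the new sum differs from
\[
\lambda\int_S\omega\big(z_1-\alpha,\eta^\circ(z)\big)\,dz
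\]
by $\prec\sqrt{\lambda\delta}\,\lambda^{-1/2}=\lambda^{-1/5}$. The set $S$ differs from the rectangle $[\alpha-\delta,\alpha+\delta]\times[-\beta,\beta]$ in area $O(\delta^2)$. Passing to the rectangle costs $\prec\lambda\delta^2\lambda^{-1/2}=\lambda^{-3/10}$.

The field $\eta^\circ$ depends only on $z_2$, and
\[
\Big|\int_{-\delta}^{\delta}\omega(t,\eta^\circ)\,dt-\frac{(\eta^\circ)^2}{2}\Big|\le(\eta^\circ)^2\one\{|\eta^\circ|>\delta\}\le\frac{|\eta^\circ|^3}{\delta}\prec\lambda^{-11/10}.
\]
Multiplying by $\lambda$, integrating over $z_2$ and using \eqref{eq:hcirc} once more, we obtain
\begin{equation}\label{eq:F2}
F_2-\frac\lambda2\int_\Gamma\big(h(z)-h(0)\big)^2dz\prec\lambda^{-1/10}.
\end{equation}

\subsection{Completion of the Proof}
Adding \eqref{eq:F1} and \eqref{eq:F2} gives
\[
F(0)-\lambda g-R_\ell(0)+R_m(0)-\E R_m\prec\lambda^{-1/40}.
\]
With \eqref{eq:R} and \eqref{eq:mean}, this is \eqref{eq:goal}.

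By \eqref{eq:tail}, \eqref{eq:size} and \eqref{eq:goal}, there is an absolute $c_1>0$ such that, at each deterministic $x$, the bounds
\[
|U(x)|\le\lambda^{-1/5},\qquad|F(x)-(\lambda g+\kappa-k_0)|\le\epsilon
\]
fail with probability at most $\exp(-\lambda^{c_1})$. The same estimate holds for the condition on each square in (G1), whose centered count is $\prec\lambda^{3/10}$.

Both $U(x)$ and $F(x)$ depend only on the points with first coordinate above $x_1$, so they do not change when a point is added at $x$. By the Mecke formula, the probability of a failure at the source, at a relay within distance $1$ of $\Lambda$, or at one of the squares is at most $C\lambda d^2\exp(-\lambda^{c_1})$. With $c_0=\min\{c_1/3,1/20\}$, this is at most $\exp(-\lambda^{2c_0})$.

Let $\mathcal G$ be the event that there is no failure. It implies (G1) and (G2). By (G2), $w(x,y)<0$ for every neighbor $y$ of a node $x\in\Lambda$ with $y_1\le x_1$. Hence the sum in (G3) equals $F(x)$, and (G3) holds. The argument used only the size of $\Lambda$, so by the rotation invariance of $\Phi$ it applies to every direction $e$. \hfill$\blacksquare$

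\begin{thebibliography}{99}
\bibitem{nk} K.~P. Naveen and A.~Kumar, ``Relay selection with partial information in wireless sensor networks,'' arXiv:1101.3835, 2011.
\bibitem{nk10} K.~P. Naveen and A.~Kumar, ``Tunable locally-optimal geographical forwarding in wireless sensor networks with sleep-wake cycling nodes,'' in \emph{Proc. IEEE INFOCOM}, 2010. arXiv:0907.4870.
\bibitem{nk15} K.~P. Naveen and A.~Kumar, ``Relay selection with channel probing in sleep-wake cycling wireless sensor networks,'' \emph{ACM Trans. Sensor Networks}, vol.~11, no.~3, 2015.
\bibitem{kls} J.~Kim, X.~Lin, and N.~B. Shroff, ``Optimal anycast technique for delay-sensitive energy-constrained asynchronous sensor networks,'' \emph{IEEE/ACM Trans. Networking}, vol.~19, 2011.
\bibitem{klss} J.~Kim, X.~Lin, N.~B. Shroff, and P.~Sinha, ``Minimizing delay and maximizing lifetime for wireless sensor networks with anycast,'' \emph{IEEE/ACM Trans. Networking}, vol.~18, 2010.
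\bibitem{orw} E.~Ghadimi, O.~Landsiedel, P.~Soldati, S.~Duquennoy, and M.~Johansson, ``Opportunistic routing in low duty-cycled wireless sensor networks,'' \emph{ACM Trans. Sensor Networks}, vol.~10, 2014.
\bibitem{geraf} M.~Zorzi and R.~R. Rao, ``Geographic random forwarding (GeRaF) for ad hoc and sensor networks: Multihop performance,'' \emph{IEEE Trans. Mobile Computing}, vol.~2, 2003.
\bibitem{cmac} S.~Liu, K.-W. Fan, and P.~Sinha, ``CMAC: An energy efficient MAC layer protocol using convergent packet forwarding for wireless sensor networks,'' in \emph{Proc. IEEE SECON}, 2007.
\bibitem{bord} C.~Bordenave, ``Navigation on a Poisson point process,'' \emph{Ann. Appl. Probab.}, vol.~18, no.~2, pp.~708--746, 2008.
\bibitem{bm} N.~Bonichon and J.-F. Marckert, ``Asymptotic of geometrical navigation on a random set of points of the plane,'' arXiv:1009.4679, 2010.
\bibitem{ss} S.~Subramanian and S.~Shakkottai, ``Geographic routing with limited information in sensor networks,'' arXiv:cs/0411073, 2004.
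\bibitem{lpv} P.-L. Lions, G.~Papanicolaou, and S.~R.~S. Varadhan, ``Homogenization of Hamilton--Jacobi equations,'' unpublished manuscript, 1987.
\bibitem{kpz} M.~Kardar, G.~Parisi, and Y.-C. Zhang, ``Dynamic scaling of growing interfaces,'' \emph{Phys. Rev. Lett.}, vol.~56, pp.~889--892, 1986.
\bibitem{lp} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{brem} P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\bibitem{zuyev} S.~Zuyev, ``Strong Markov property of Poisson processes and Slivnyak formula,'' in \emph{Case Studies in Spatial Point Process Modeling}. Springer, 2006.
\end{thebibliography}
\end{document}
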